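\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\sB}{{\mathsf B}}\newcommand{\sD}{{\mathsf D}}\newcommand{\sE}{{\mathsf E}}
\newcommand{\sH}{{\mathsf H}}\newcommand{\sK}{{\mathsf K}}\newcommand{\sN}{{\mathsf N}}
\newcommand{\sR}{{\mathsf R}}\newcommand{\sS}{{\mathsf S}}\newcommand{\sr}{{\mathsf r}}
\newcommand{\Ac}{{\mathcal A}}\newcommand{\Bc}{{\mathcal B}}\newcommand{\Dc}{{\mathcal D}}
\newcommand{\Ic}{{\mathcal I}}\newcommand{\Pc}{{\mathcal P}}\newcommand{\Qc}{{\mathcal Q}}
\newcommand{\Sc}{{\mathcal S}}\newcommand{\Tc}{{\mathcal T}}\newcommand{\Uc}{{\mathcal U}}
\newcommand{\Wc}{{\mathcal W}}\newcommand{\Fq}{{\mathbb F}_q}\newcommand{\Fv}{{\mathbf F}}
\newcommand{\Rnew}{\sR_{\rm new}}\newcommand{\Rold}{\sR_{\rm WTPJ}}

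\begin{document}
\title{Exact Server Loads of Combination Networks with Cache-aided Relays and Users in Three Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caches filled before the demands are known let a server help several users with one coded transmission. In a \emph{combination network}, a server with $\sN$ files reaches $\sK=\binom{\sH}{\sr}$ users through $\sH$ relays, with one user for each set of $\sr$ relays, $2\le\sr<\sH$. For caches at both relays and users, Wan, Tuninetti, Piantanida and Ji gave a scheme whose server-to-relay load never exceeds that of Zewail and Yener. This paper lowers that load and, with new outer bounds, finds its exact optimum in three regimes. (i) For $\sN\ge\sK$ and placements that code each file separately, we give the optimal load in closed form whenever all caches together hold at most $\sN$ files. (ii) For $\sN\ge\sK$, cacheless users and uncoded placement, we give the optimal load for every relay memory. (iii) For $\sN\ge2$ and unrestricted placement, we give a region of large memories where the single-user cut-set bound is attained, and we prove that this region is exact for $\sr=2$. With cacheless users, fixed $\sr$, and relays storing a fixed fraction in $(0,1/\sr)$ of the library, the load of Wan et al.\ is reduced by a factor $\Omega(\sH^{\sr-1})$. The relay-to-user load is not optimized.
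\end{abstract}

\section{Introduction}

\subsection{Shared Link Networks}
Maddah-Ali and Niesen~\cite{man} showed that caches at the users of a broadcast link create coded multicasting opportunities. With at least as many files as users, their scheme is optimal under uncoded placement~\cite{uncoded}. For general placement, the optimal load is known within a factor of about two~\cite{yma}.

In the combinatorial multi-access version of this problem, each user reads a different set of $\sr$ caches and hears the whole broadcast. Muralidhar, Katyal and Rajan~\cite{mkr} gave a scheme that Brunero and Elia~\cite{be} proved optimal under uncoded placement. Namboodiri and Rajan~\cite{nr} reduced its memory by coding.

\subsection{Combination Networks}
In a combination network~\cite{ji}, a user hears only what is sent to its own $\sr$ relays. Schemes for end-user caches have been built from MDS precoding~\cite{zy,asym}, topology-aware multicast messages~\cite{srds} and placement delivery arrays~\cite{ywy,cheng}.

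Two exact results, both for cacheless relays, are closest to ours. Wan et al.~\cite{wan} introduced \emph{interference elimination} for user caches of at most $\sN/\sK$ files. They determined the optimal load in this range for $\sN\ge\sK$, uncoded placement and $\sH\le2\sr$. Yan, Wigger and Yang~\cite{ywy} attained the cut-set bound for large user caches.

\subsection{Beyond End-User Caches}
Caches at the relays were studied in~\cite{zy,srds}, and with a wireless second hop in~\cite{roushdy}. In~\cite{zy,srds}, the relay caches spare the server a part of each file but do not help to decode its messages. Wan, Tuninetti, Piantanida and Ji (WTPJ)~\cite{wtpj} let the relays also hand side information to the users. Their Theorem~1 states that the resulting server-to-relay load is at most that of~\cite{zy}. It does not say how far this load is from the optimum.

\subsection{Contributions}
We give a new scheme and outer bounds that meet it in the following cases. Let $\mu$ and $\nu$ be the fractions of the library that a relay and a user can store. A placement is \emph{file-wise} if it codes each file separately, as those of~\cite{zy,asym,wtpj} do.
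\begin{enumerate}
\item For $\sN\ge\sK$ and $\sH\mu+\sK\nu\le1$, the optimal load under file-wise placement is an explicit affine function of $(\mu,\nu)$ (Theorem~\ref{thm:exact}). At $\mu=0$ this extends the result of~\cite{wan} to $\sH>2\sr$ and to coding within files. If $\sr=2$ or $\nu=0$, coding across files can save at most $\sK^2/\sN$.
\item For $\sN\ge\sK$ and $\nu=0$, we find the whole tradeoff under uncoded placement (Theorem~\ref{thm:exact}).
\item For $\sN\ge2$ and unrestricted placement, we give a sufficient condition and a necessary condition for the largest possible coded caching gain. They coincide if $\sr=2$ or $\mu=0$ (Theorem~\ref{thm:gain}).
\item Our scheme includes the WTPJ corner points, so its load is never larger. For $\nu=0$ and $\sH\ge\sr+2$, the WTPJ gain is at most $2$, while ours is at least $\binom{\lfloor\sH\mu\rfloor+\sr-1}{\sr-1}$ for all $\mu<1/\sr$ (Theorem~\ref{thm:compare}).
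\end{enumerate}

\section{System Model and Related Results}
Sections~\ref{sub:notation} and~\ref{sub:model} fix the notation and the problem. Section~\ref{sub:known} describes two known schemes that we need.

\subsection{Notation Convention}\label{sub:notation}
We write $[a:b]=\{a,\ldots,b\}$, $[n]=[1:n]$ and $x^+=\max\{x,0\}$. A binomial coefficient $\binom{x}{y}$ is zero unless $0\le y\le x$. Put
\begin{gather*}
\sK_i:=\binom{\sH-i}{\sr-i},\qquad \sD:=\binom{\sH}{\sr-1}=\sum_{i=1}^{\sr}\sK_i,\qquad \sE:=\binom{\sH-1}{\sr-2},\\
\alpha:=1+\frac{(\sr-1)\sH}{\sr},\qquad
\beta:=\frac12\left(\sK+1-\frac{1}{2\sr-1}\binom{\sH-\sr}{\sr}\right).
\end{gather*}

\subsection{System Model}\label{sub:model}
We use the model of~\cite{wtpj} with $2\le\sr<\sH$. The files $F_1,\ldots,F_\sN$ are independent and uniform, with $\sB$ bits each. A user is identified with its set $\Uc\subseteq[\sH]$ of $\sr$ relays. Relay $h$ stores a function $Z_h$ of the library with at most $\mu\sN\sB$ bits. User $\Uc$ stores a function $Z_\Uc$ with at most $\nu\sN\sB$ bits.

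Each user then requests a file $F_{d_\Uc}$, and all nodes learn the demands. The server sends to relay $h$ a function $X_h$ of the library with at most $\sR\sB$ bits. The relay sends a function of $(X_h,Z_h)$ to each of its users. For every demand, the error probability must vanish as $\sB\to\infty$.

As in~\cite{wtpj}, we minimize the server-to-relay \emph{load} $\sR$. Its infimum is $\sR^\star$. We write $\sR^\star_{\rm f}$ for the infimum over file-wise placements, where each cache consists of $\sN$ \emph{pieces}, the $i$-th being an arbitrary function of $F_i$. We write $\sR^\star_{\rm u}$ for the infimum over uncoded placements, where caches copy bits of the files. Delivery is unrestricted in all three cases, and $\sR^\star\le\sR^\star_{\rm f}\le\sR^\star_{\rm u}$. For $\sr\mu+\nu<1$, a scheme has \emph{coded caching gain} $g$ if
\begin{equation}\label{eq:gain}
\sR=\frac{\sK_1(1-\sr\mu-\nu)}{\sr g}.
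\end{equation}
The single-user cut-set bound says that $g\le\sK_1$.

Sizes and entropies are measured in units of $\sB$ bits. We omit terms that vanish as $\sB\to\infty$, such as those from Fano's inequality; the number of such terms never depends on $\sB$. In the schemes, subfiles are vectors over $\Fq$, where $q>\sH$ is a sufficiently large prime.

\subsection{Schemes for End-User Caches in~\cite{wan} and~\cite{ywy}}\label{sub:known}
\paragraph*{Small caches}
The following form of the interference elimination scheme of~\cite{wan} works for every $\sr$. Split each file into $\sK$ equal subfiles and give one to each user. Each pair $\{\Uc,\Uc'\}$ then needs one message of size $1/\sK$: the subfile of $F_{d_\Uc}$ held by $\Uc'$ plus the subfile of $F_{d_{\Uc'}}$ held by $\Uc$. If $\Uc\cap\Uc'\neq\emptyset$, divide this message equally among the common relays.

Group the disjoint pairs by their union $\Sc$. On the $(2\sr-1)$-dimensional space $\{x\in\Fq^{\Sc}:\sum_hx_h=0\}$, consider the forms $\lambda_\Uc(x)=\sum_{h\in\Uc}x_h=-\lambda_{\Sc\setminus\Uc}(x)$. If they all vanish at $x$, exchanging one element of $\Uc$ shows that $x$ is constant, and then $x=0$ because $q>\sr$. So some $2\sr-1$ complementary pairs give a basis of forms. The server chooses $x$ to give these forms any desired values and sends $x_h$ to relay $h$. Thus $2\sr$ transmitted symbols deliver one symbol to each of $2\sr-1$ pairs. Using all images of this basis under permutations of $\Sc$ serves the pairs equally.

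There are $\sK\binom{\sH-\sr}{\sr}/2$ disjoint pairs, and all relays have the same load. Hence
\begin{equation}\label{eq:ie}
(\mu,\nu,\sR)=\left(0,\ \frac1\sK,\ \frac{1}{2\sH}\left(\sK-1+\frac{\binom{\sH-\sr}{\sr}}{2\sr-1}\right)\right)=\left(0,\frac1\sK,\frac{\sK-\beta}{\sH}\right).
\end{equation}

\paragraph*{Large caches}
In~\cite{ywy}, file $F_i$ is split into $\sD$ subfiles $p_{i,\Qc}$, one for each set $\Qc$ of $\sr-1$ relays. User $\Uc$ stores those with $\Qc\not\subseteq\Uc$, and
\begin{equation}\label{eq:ywy}
X_h=\sum_{\Uc\ni h}p_{d_\Uc,\Uc\setminus\{h\}}.
\end{equation}
Each user of relay $h$ knows every term except its own. This achieves
\begin{equation}\label{eq:ywypoint}
(\mu,\nu,\sR)=(0,\ 1-\sr/\sD,\ 1/\sD).
\end{equation}

\section{Combination Networks with Cache-aided Relays and Users}
We recall the WTPJ scheme in Section~\ref{sub:old} and present ours in Section~\ref{sub:new}. Section~\ref{sub:outer} proves the outer bounds, and Section~\ref{sub:opt} derives the optimality and comparison theorems.

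\subsection{Caching in~\cite{wtpj}}\label{sub:old}
For a gain $g$, each file has one MDS symbol for each set $\Wc$ of $g-1$ users whose set $\mathcal R_\Wc$ of common relays is nonempty. The symbol has size $1/\sS_1(g)$, where $\sS_1(g)$ counts the sets $\Wc$ such that $\mathcal R_\Wc$ meets a given user. In particular, $\sS_1(g)\le\sr\binom{\sK_1}{g-1}$. The load $\Rold$ is obtained by memory sharing among three groups of points.
\begin{enumerate}
\item For $g\in[\sK_1]$, the users in $\Wc$ store the symbol of $\Wc$. Here $\mu=0$ and the gain is $g$.
\item For $g\in[2:\sK_2+1]$, let $y_g:=\max\{y\in[\sr]:\sK_y\ge g-1\}$. Each relay in $\mathcal R_\Wc$ stores a fraction $1/y_g$ of the symbol, and the users in $\Wc$ store the remaining fraction $1-|\mathcal R_\Wc|/y_g$. The gain is $g$, and
\begin{equation}\label{eq:oldmu}
\mu=\binom{\sK_1}{g-1}\Big/\big(y_g\sS_1(g)\big)\ \ge\ 1/\sr^2 .
\end{equation}
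\item The load is zero at $(\mu,\nu)=(1/\sr,0)$, by an $(\sH,\sr)$ MDS code. We also count the trivial zero-load point $(0,1)$ in this group.
\end{enumerate}

\subsection{Proposed Scheme}\label{sub:new}
We index subfiles by sets of relays instead of sets of users. We begin with the network used in the examples of~\cite{wtpj}.

\begin{example}[$\sH=5$, $\sr=3$, $\mu=1/5$, $\nu=0$]
Split $F_i$ into five subfiles $F_{i,h}$ and store $F_{i,h}$ at relay $h$. Cut each subfile into three parts, marked by superscripts. For the set $\{1,2,3,4\}$, relay $1$ receives
\[
F^1_{d_{\{1,2,3\}},4}+F^1_{d_{\{1,2,4\}},3}+F^1_{d_{\{1,3,4\}},2}.
\]
User $\{1,2,3\}$ obtains the last two terms from relays $3$ and $2$ and decodes the first. The other two users proceed likewise. Each relay receives four such messages of size $1/15$. The load is $4/15$, whereas $\Rold=2/5$.
\end{example}

When a subfile is stored at several relays, a user may see it more than once. Such redundancy was removed in~\cite{nr} by compressing the caches. The next lemma compresses the file space together with the caches, which is possible because $X_h$ matters only modulo the cache of relay $h$.

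\begin{lem}\label{lem:reduce}
Consider a linear scheme with $\nu=0$ and files in $\Fq^n$, in which each relay receives $\ell$ symbols. Suppose that relay $h$ stores the image of every file under one linear map with kernel $V_h$, and that $\dim\bigcap_{h\in\Ic}V_h=n_{|\Ic|}>0$ for $1\le|\Ic|\le\sr$. If $q$ is large enough in terms of $\sH$ and $n$, then a linear file-wise scheme achieves
\[
(\mu,\nu,\sR)=\left(\frac{n_1-n_\sr}{\sr n_1-n_\sr},\ 0,\ \frac{(\sr-1)\ell}{\sr n_1-n_\sr}\right).
\]
Its gain is $\sK_1n_\sr/(\sr\ell)$, and its memory is at most the original memory $1-n_1/n$.
\end{lem}

\begin{proof}
By running $\sr-1$ copies, we may assume that $c:=(n_1-n_\sr)/(\sr-1)$ is an integer. Let $n':=n_1+c=\sr c+n_\sr$. We first find a linear map $\pi:\Fq^n\to\Fq^{n'}$ such that, for every user $\Uc$,
\begin{equation}\label{eq:pi}
\pi\text{ is injective on }V_h\text{ for }h\in\Uc,\qquad \bigcap_{h\in\Uc}\pi(V_h)=\pi\Big(\bigcap_{h\in\Uc}V_h\Big).
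\end{equation}

Fix $\Uc$, and let $C_h$ be the space of forms vanishing on $V_h$. Any $j\le\sr$ of these spaces span dimension $f(j)=n-n_j$, with $f(0)=0$. By submodularity, $f$ is concave. Since $c=(f(\sr)-f(1))/(\sr-1)$,
\[
f(j)\ge jc\quad(j\le\sr),\qquad f(j+1)-f(1)\ge jc\quad(j\le\sr-1).
\]
Rado's theorem~\cite{rado} states that one can pick $c$ vectors from each of several subspaces, all independent, if any $j$ of the subspaces span dimension at least $jc$. So each of the following $\sr+1$ requirements can be met by picking $c$ forms from every $C_h$, $h\in\Uc$:
\begin{itemize}
\item all $\sr c$ forms are independent;
\item for a given $h\in\Uc$, the forms picked for the other relays are independent modulo $C_h$.
\end{itemize}
Each requirement is ensured by a minor that is a nonzero polynomial in the choices. For large $q$, one choice meets them all.

Add $n_\sr$ forms spanning a complement of $\sum_{h\in\Uc}C_h$, and take these $n'$ forms as the coordinates of $\pi$. Together with any $C_h$, $h\in\Uc$, they span all forms, so $\pi$ is injective on $V_h$. The $c$ coordinates picked from $C_h$ vanish on $\pi(V_h)$. Hence $\bigcap_{h\in\Uc}\pi(V_h)$ has dimension at most $n_\sr$, which gives~\eqref{eq:pi} for this $\Uc$.

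Condition~\eqref{eq:pi} says that $\pi$ has rank $n_1$ on each $V_h$, and that the map $(x_h)_{h\in\Uc}\mapsto(\pi x_h-\pi x_{\min\Uc})_{h\in\Uc}$ has rank at least $\sr n_1-n_\sr$ on $\prod_{h\in\Uc}V_h$. It is therefore ensured by a nonzero polynomial in the entries of $\pi$. For large $q$, one $\pi$ serves all users.

The new files lie in $\Fq^{n'}$. Relay $h$ stores $c$ symbols of each file, using a map with kernel $\pi(V_h)$. Choose a linear map $\sigma_h:\Fq^{n'}\to V_h$ with $\sigma_h\pi x=x$ on $V_h$. The server sends to relay $h$ the old message for the library $(\sigma_hF_i)_{i}$.

By linearity, user $\Uc$ can decode if $F_{d_\Uc}=0$ whenever the caches and messages of its relays are zero. In that event,~\eqref{eq:pi} gives $F_i=\pi x_i$ with $x_i\in\bigcap_{h\in\Uc}V_h$, so $\sigma_hF_i=x_i$ for all $h\in\Uc$. In the old scheme, the library $(x_i)_i$ then gives zero caches and messages at these relays. Thus $x_{d_\Uc}=0$, as required. The memory is $c/n'$, the load is $\ell/n'$, and the gain follows from~\eqref{eq:gain}. Finally, $c\le f(1)$ gives $c/n'\le1-n_1/n$.
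\end{proof}

The load $\Rnew$ of our scheme is obtained by memory sharing among four groups of points.
\begin{enumerate}
\item For $t\in[0:\sH]$, the points $(t/\sH,\,0,\,\sR_t)$, where
\begin{equation}\label{eq:Rt}
\sR_t:=\frac{\binom{\sH-1}{t+\sr-1}}{\sr\binom{\sH}{t}}.
\end{equation}
\emph{Placement phase:} As in~\cite{mkr}, split $F_i$ into equal subfiles $F_{i,\Tc}$, one for each set $\Tc$ of $t$ relays, and store $F_{i,\Tc}$ at the relays in $\Tc$. Cut each subfile into $\sr$ equal parts $F^j_{i,\Tc}$.

\emph{Delivery phase:} As in~\cite{zy}, each relay acts as a shared link. On it we run the delivery of~\cite{mkr} with access degree $\sr-1$. Let $j(h,\Uc)$ be the position of $h$ in $\Uc$. For each $\Sc\ni h$ with $|\Sc|=t+\sr$, relay $h$ receives
\[
\sum_{\Uc:\ h\in\Uc\subseteq\Sc}F^{j(h,\Uc)}_{d_\Uc,\Sc\setminus\Uc}.
\]
For distinct $\Uc,\Uc'\subseteq\Sc$, the set $\Sc\setminus\Uc'$ meets $\Uc$. So the relays of $\Uc$ hold every term except its own. User $\Uc$ thus recovers all parts of $F_{d_\Uc,\Tc}$ for $\Tc\cap\Uc=\emptyset$, and its relays hold the other subfiles. Counting the messages gives~\eqref{eq:Rt}.

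\item For $t\in[\sH-\sr]$, the result of applying Lemma~\ref{lem:reduce} to group~1, where $n_j=\sr\binom{\sH-j}{t}$ and $\ell=\binom{\sH-1}{t+\sr-1}$. These points have $\nu=0$ and
\begin{equation}\label{eq:coded}
\mu=\frac{\binom{\sH-1}{t}-\binom{\sH-\sr}{t}}{\sr\binom{\sH-1}{t}-\binom{\sH-\sr}{t}}\le\frac t\sH,\qquad g=\binom{t+\sr-1}{\sr-1}.
\end{equation}

\item The following point, which has gain $\sK_1$:
\begin{equation}\label{eq:full}
(\mu,\nu,\sR)=\left(\frac{\sD+\sE-\sr}{\sr(\sD+\sE-1)},\ 0,\ \frac{\sr-1}{\sr(\sD+\sE-1)}\right).
\end{equation}
\emph{Placement phase:} Let $F_i$ consist of two symbols $p_{i,\Qc},p'_{i,\Qc}$ for each set $\Qc$ of $\sr-1$ relays. Each relay $h\notin\Qc$ stores $p'_{i,\Qc}+h\,p_{i,\Qc}$.

\emph{Delivery phase:} Send~\eqref{eq:ywy}. If $\Qc\not\subseteq\Uc$, then $\Uc$ has two relays outside $\Qc$, and they determine both symbols. So user $\Uc$ decodes $p_{d_\Uc,\Uc\setminus\{h\}}$ from $X_h$, and then $p'_{d_\Uc,\Uc\setminus\{h\}}$ from $Z_h$. The kernel dimensions are symmetric, with $n_1=2\sE+\sK_1=\sD+\sE$ and $n_\sr=\sr$. Lemma~\ref{lem:reduce} with $\ell=1$ gives~\eqref{eq:full}.

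\item The known points~\eqref{eq:ie},~\eqref{eq:ywypoint} and those of Section~\ref{sub:old}.
\end{enumerate}

\begin{rem}
All these schemes are linear and file-wise. A requested file is therefore a sum of one term computed by the user and one term computed by each of its relays. So no relay-to-user link needs to carry more than one file. We claim no improvement over~\cite{zy,wtpj} on these links.
\end{rem}

\subsection{Proposed Outer Bounds}\label{sub:outer}
For $\Ac\subseteq[\sH]$, let $X_\Ac:=(X_h)_{h\in\Ac}$. Let $Y_\Ac$ collect the caches of the relays in $\Ac$ and of the users $\Uc\subseteq\Ac$, and let $\Fv_\Ac$ collect the files that these users request. Then $(X_\Ac,Y_\Ac)$ determines $\Fv_\Ac$. A cut-set argument discards the remainder
\[
\varphi(\Ac):=H(X_\Ac\mid Y_\Ac,\Fv_\Ac).
\]
We instead relate the remainders of sets of consecutive sizes through Han's inequality~\cite{han},
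\begin{equation}\label{eq:han}
\sum_{v\in\Ac}H(X_{\Ac\setminus\{v\}}\mid Y)\ge(|\Ac|-1)H(X_\Ac\mid Y).
\end{equation}
This layer-by-layer use of~\eqref{eq:han} is borrowed from multilevel diversity coding~\cite{ryh}. Let $\varphi_x$ be the average of $\varphi(\Ac)$ over sets of size $x$ and over distinct demands.

\begin{example}[$\sH=3$, $\sr=2$, $\sN\ge3$, $\nu=0$, file-wise placement]
One user gives $2\sR\ge(1-2\mu)+\varphi_2$. Let $\eta\ge1-3\mu$ be the average entropy of a file given all caches. Given these caches, the three messages have entropy at least $3\eta$, so by~\eqref{eq:han} two of them have at least $2\eta$ on average. Conditioning on one file leaves $\varphi_2\ge\eta$. Hence $2\sR\ge2-5\mu$, which is the line through the points $t=0$ and $t=1$ of~\eqref{eq:Rt}.
\end{example}

\begin{thm}\label{thm:outer}
Let $\sN\ge\sK$.
\begin{enumerate}
\item[(a)] If $\nu=0$, then $\sR^\star_{\rm u}$ is at least the lower convex envelope of the points $(t/\sH,\sR_t)$, $t\in[0:\sH]$.
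\item[(b)] For unrestricted placement,
\[
\sR^\star\ge\frac1\sr\sum_{x=\sr}^{\sH}\binom{x-2}{\sr-2}\left(1-x\mu-\binom{x}{\sr}\nu\right)^{+}-\frac{\sK^2}{\sN}.
\]
\item[(c)] For file-wise placement, $\sR^\star_{\rm f}\ge\frac{\sK}{\sH}(1-\alpha\mu-\beta\nu)$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $k_x:=\binom{x}{\sr}$. For $|\Ac|=x\ge2$, put
\[
\delta(\Ac):=\sum_{v\in\Ac}\varphi(\Ac\setminus\{v\})-(x-1)\varphi(\Ac).
\]
Its average is $\delta_x=x\varphi_{x-1}-(x-1)\varphi_x$. Telescoping gives
\begin{equation}\label{eq:tele}
\sR\ge\varphi_1-\frac{\varphi_\sH}{\sH}=\sum_{x=2}^{\sH}\frac{\delta_x}{x(x-1)}.
\end{equation}
Conditioning reduces entropy, so $\varphi(\Ac\setminus\{v\})\ge H(X_{\Ac\setminus\{v\}}|Y_\Ac)-H(\Fv_{\Ac\setminus\{v\}}|Y_\Ac)$. Decodability gives $H(X_\Ac|Y_\Ac)=H(\Fv_\Ac|Y_\Ac)+\varphi(\Ac)$. With~\eqref{eq:han},
\begin{equation}\label{eq:step}
\delta(\Ac)\ge(x-1)H(\Fv_\Ac|Y_\Ac)-\sum_{v\in\Ac}H(\Fv_{\Ac\setminus\{v\}}|Y_\Ac).
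\end{equation}
We also use the identity
\begin{equation}\label{eq:coef}
\frac{k_x}{x}-\frac{k_{x-1}}{x-1}=\frac{(\sr-1)k_x}{x(x-1)}=\frac1\sr\binom{x-2}{\sr-2}.
\end{equation}

\emph{Part (a).} The files are independent given $Y_\Ac$, and each $\Uc\subseteq\Ac$ lies in $x-\sr$ of the sets $\Ac\setminus\{v\}$. So the right side of~\eqref{eq:step} is $(\sr-1)\sum_{\Uc\subseteq\Ac}H(F_{d_\Uc}|Y_\Ac)$. Let $\theta_t$ be the fraction of library bits stored at exactly $t$ relays, so that $\sum_tt\theta_t\le\sH\mu$. Such a bit is absent from $x$ random relays with probability $\binom{\sH-x}{t}/\binom{\sH}{t}$. By~\eqref{eq:tele},~\eqref{eq:coef} and Vandermonde's identity,
\[
\sR\ge\sum_t\frac{\theta_t}{\sr\binom{\sH}{t}}\sum_{x=\sr}^{\sH}\binom{x-2}{\sr-2}\binom{\sH-x}{t}=\sum_t\theta_t\sR_t .
\]
This expression also shows that $\sR_t$ is nonincreasing in $t$. Jensen's inequality finishes the proof.

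\emph{Part (b).} Relations~\eqref{eq:tele} and~\eqref{eq:step} remain valid if all entropies are conditioned on further files. Draw a uniform permutation $\tau$ of $[\sN]$ and an independent uniform $m\in[0:\sN-\sK]$. Condition on $F_{\tau(1)},\ldots,F_{\tau(m)}$, and let the users request files $\tau(m+1),\ldots,\tau(m+\sK)$.

Let $e_x(j)\in[0,1]$ be the average of $H(F_{\tau(j)}|Y_\Ac,F_{\tau(1)},\ldots,F_{\tau(j-1)})$ over $\tau$ and over sets of size $x$. The chain rule gives
\[
\eta_x:=\frac1\sN\sum_{j=1}^{\sN}e_x(j)\ge(1-x\mu-k_x\nu)^+.
\]
For $i\in[\sK]$, the mean of $e_x(m+i)$ over $m$ omits only $\sK-1$ of these $\sN$ terms, so it is within $\sK/\sN$ of $\eta_x$. Hence the average conditional entropy of the files of any $k$ users is within $k\sK/\sN$ of $k\eta_x$. By~\eqref{eq:step},
\[
\frac{\delta_x}{x(x-1)}\ge\left(\frac{k_x}{x}-\frac{k_{x-1}}{x-1}\right)\eta_x-\frac\sK\sN\left(\frac{k_x}{x}+\frac{k_{x-1}}{x-1}\right).
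\]
Now sum over $x$, using~\eqref{eq:coef} and $\sum_{x=1}^{\sH}k_x/x=\sK/\sr\le\sK/2$.

\emph{Part (c).} Inequality~\eqref{eq:step} is too weak for users that share two or more relays. We refine it by giving each term its own conditioning, an idea used for uncoded placement in~\cite[Prop.~3]{wan}, and by decoding successively as in~\cite{yma}.

\emph{Step 1: the conditioning.} Fix distinct demands and relabel so that $\Ac=[x]$. In Steps 1 and 2, all users are subsets of $\Ac$ and all pieces belong to $Y_\Ac$. For nonempty $\Pc\subseteq\Ac$, let $G_\Pc$ consist of
\begin{itemize}
\item all pieces of the files outside $\Fv_\Ac$;
\item the file $F_{d_\Uc}$, for each $\Uc$ with $\Uc\cap\Pc=\emptyset$;
\item for each other $\Uc$, all pieces of $F_{d_\Uc}$ except those of the users $\Uc'$ with $\Uc\cap\Uc'\cap\Pc\ne\emptyset$.
\end{itemize}
If $\Pc'\subseteq\Pc$, then $G_{\Pc'}$ determines $G_\Pc$. Also, $G_{\{v\}}$ determines $Y_{\Ac\setminus\{v\}}$ and $\Fv_{\Ac\setminus\{v\}}$.

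For $v\in[2:x]$, both $(X_{\Ac\setminus\{v\}},G_{\{v\}})$ and $(X_{[v:x]},G_{[v-1]})$ determine $(X_{[v+1:x]},G_{[v]})$. Submodularity therefore gives
\[
H(X_{\Ac\setminus\{v\}}|G_{\{v\}})+H(X_{[v:x]}|G_{[v-1]})\ge H(X_{[v+1:x]}|G_{[v]})+T_v,
\]
where
\[
T_v:=H(X_\Ac|G_{\{v\}},G_{[v-1]})-I(G_{\{v\}};G_{[v-1]}|G_{[v]}).
\]
Summing over $v$ yields
\begin{equation}\label{eq:sumT}
\sum_{v=1}^x\varphi(\Ac\setminus\{v\})\ge\sum_{v=1}^xH(X_{\Ac\setminus\{v\}}|G_{\{v\}})\ge\sum_{v=2}^xT_v.
\end{equation}

\emph{Step 2: a bound on $T_v$.} Call $\Uc$ and $\Uc'$ \emph{$v$-linked} if $v$ belongs to $\Uc\cap\Uc'$ and is not its least element. Let $\Dc_v:=\{\Uc:v\in\Uc,\ \min\Uc<v\}$. The pair $(G_{\{v\}},G_{[v-1]})$ determines all relay caches in $\Ac$, and the cache and requested file of every user outside $\Dc_v$.

Fix a total order on the users. For $\Uc\in\Dc_v$, let $\Bc_1$ and $\Bc_2$ be the sets of pieces of $F_{d_\Uc}$ in $G_{\{v\}}$ and $G_{[v-1]}$. Then $G_{[v]}$ contains exactly $\Bc_1\cap\Bc_2$ from this file, and $\Bc_1\cup\Bc_2$ omits exactly the pieces of the users $v$-linked to $\Uc$. Let $\Bc_3$ contain those omitted pieces that belong to $\Uc$ or to an earlier user.

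Go through $\Dc_v$ in order. At each user, add its cache to the conditioning and then decode its file. The final conditioning is equivalent to $(Y_\Ac,\Fv_\Ac)$. Every conditioning variable is a function of a single file, so
\[
H(X_\Ac|G_{\{v\}},G_{[v-1]})\ge\varphi(\Ac)+\sum_{\Uc\in\Dc_v}\big(1-H(\Bc_1\cup\Bc_2\cup\Bc_3)\big).
\]
The mutual information in $T_v$ also splits over the files. A file not requested in $\Dc_v$ contributes zero, because its part of $G_{[v]}$ equals its part of $G_{\{v\}}$ or of $G_{[v-1]}$. The file of $\Uc\in\Dc_v$ contributes
\[
I_\Uc=H(\Bc_1)+H(\Bc_2)-H(\Bc_1\cup\Bc_2)-H(\Bc_1\cap\Bc_2).
\]
Subadditivity gives $H(\Bc_1\cup\Bc_2\cup\Bc_3)+I_\Uc\le H(\Bc_1)+H(\Bc_2\setminus\Bc_1)+H(\Bc_3)$. Therefore
\begin{equation}\label{eq:Tv}
T_v\ge\varphi(\Ac)+\sum_{\Uc\in\Dc_v}\Big(1-\sum_{P\in\Bc_1\cup\Bc_2\cup\Bc_3}H(P)\Big).
\end{equation}

Averaged over the demands, a relay piece has entropy at most $\mu$ and a user piece at most $\nu$. The inner sum in~\eqref{eq:Tv} contains all $x$ relay pieces and all $k_x$ user pieces, except those of later users $v$-linked to $\Uc$. Each user lies in $\sr-1$ of the sets $\Dc_v$. Two distinct users are $v$-linked for $(|\Uc\cap\Uc'|-1)^+$ values of $v$. So~\eqref{eq:sumT} and~\eqref{eq:Tv} give
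\begin{equation}\label{eq:refined}
\delta_x\ge(\sr-1)k_x(1-x\mu-k_x\nu)+\nu\sum_{\{\Uc,\Uc'\}}(|\Uc\cap\Uc'|-1)^+,
\end{equation}
where the sum is over unordered pairs of distinct users in $[x]$.

\emph{Step 3: summation.} After multiplication by $\sH$, inequality~\eqref{eq:tele} gives each set $\Ac$ of size $x\ge2$ the weight $w(\Ac)=\sH/\big(x(x-1)\binom{\sH}{x}\big)$. For a fixed set $\Sc$ of size $m\ge2$,
\[
\sum_{\Ac\supseteq\Sc}w(\Ac)=\frac{\sH}{m(m-1)\binom{\sH}{m}}\sum_{x=m}^{\sH}\binom{x-2}{m-2}=\frac1{m-1}.
\]
In~\eqref{eq:refined}, the numbers $k_x$, $xk_x$ and $k_x^2$ count the users, the user--relay pairs and the ordered user pairs inside $\Ac$. The constant terms therefore add up to $\sK$. The coefficient of $-\mu$ is
\[
\sum_{\Uc}\sum_{h}\frac{\sr-1}{|\Uc\cup\{h\}|-1}=\sK\left(\sr+(\sH-\sr)\frac{\sr-1}{\sr}\right)=\sK\alpha .
\]
Each user paired with itself contributes $1$ to the coefficient of $-\nu$. An unordered pair with $s$ common relays contributes
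\[
\frac{2(\sr-1)-(s-1)^+}{2\sr-s-1}=\begin{cases}1,&s\ge1,\\ 1-\frac{1}{2\sr-1},&s=0.\end{cases}
\]
The total is $\sK+\binom{\sK}{2}-\frac{\sK}{2(2\sr-1)}\binom{\sH-\sr}{\sr}=\sK\beta$. Hence $\sH\sR\ge\sK(1-\alpha\mu-\beta\nu)$.
\end{proof}

\subsection{Optimality and Comparison}\label{sub:opt}

\begin{thm}\label{thm:exact}
Let $\sN\ge\sK$.
\begin{enumerate}
\item[(a)] If $\sH\mu+\sK\nu\le1$, then
\begin{equation}\label{eq:plane}
\Rnew=\sR^\star_{\rm f}=\sR^\star_{\rm u}=\frac{\sK}{\sH}(1-\alpha\mu-\beta\nu).
\end{equation}
If in addition $\sr=2$ or $\nu=0$, then $0\le\Rnew-\sR^\star\le\sK^2/\sN$.
\item[(b)] If $\nu=0$, then for all $\mu\in[0,1]$ the load $\sR^\star_{\rm u}$ equals the lower convex envelope of the points $(t/\sH,\sR_t)$, $t\in[0:\sH]$.
\end{enumerate}
\end{thm}

\begin{proof}
The points $t=0$ and $t=1$ of group~1 and the point~\eqref{eq:ie} use uncoded placement. Their memories are the vertices of the triangle $\sH\mu+\sK\nu\le1$, and their loads equal the right side of~\eqref{eq:plane}. Memory sharing and Theorem~\ref{thm:outer}(c) prove~\eqref{eq:plane}.

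If $\sr=2$ or $\nu=0$, the last term of~\eqref{eq:refined} vanishes. Step~3 and~\eqref{eq:coef} then show that, on the triangle, the first term in Theorem~\ref{thm:outer}(b) equals~\eqref{eq:plane}. This completes~(a). Part~(b) follows from group~1 and Theorem~\ref{thm:outer}(a).
\end{proof}

The next theorem concerns the largest gain $g=\sK_1$ and puts no restriction on the placement.

\begin{thm}\label{thm:gain}
Let $\sN\ge2$ and $\sR_{\rm c}:=(1-\sr\mu-\nu)/\sr\ge0$. Then $\sR^\star\ge\sR_{\rm c}$, and the following hold.
\begin{enumerate}
\item[(a)] If $\displaystyle\sR_{\rm c}\le\frac{(\sr-1)\mu}{\sD+\sE-\sr}+\frac{\nu}{\sD-\sr}$, then $\sR^\star=\Rnew=\sR_{\rm c}$.
\item[(b)] If $\sR^\star=\sR_{\rm c}$, then $\displaystyle\sR_{\rm c}\le\frac{(\sr-1)\mu+\nu}{\sD-\sr}$.
\item[(c)] For $\sr=2$, we have $\sR^\star=\sR_{\rm c}$ if and only if $\displaystyle\sR_{\rm c}\le\frac{\mu}{\sH-1}+\frac{\nu}{\sH-2}$.
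\end{enumerate}
\end{thm}

\begin{proof}
For every user $\Uc$ and every demand,
\begin{gather}
\sr\sR\ge H(X_\Uc|Y_\Uc)=H(F_{d_\Uc}|Y_\Uc)+H(X_\Uc|Y_\Uc,F_{d_\Uc}),\label{eq:cut1}\\
\sum_{i=1}^{\sN}H(F_i|Y_\Uc)\ge H(F_1,\ldots,F_\sN|Y_\Uc)=\sN-H(Y_\Uc)\ge\sN\sr\sR_{\rm c}.\label{eq:cut2}
\end{gather}
This gives the cut-set bound $\sR\ge\sR_{\rm c}$. The region in~(a) is the quadrilateral whose vertices are $(1/\sr,0)$, $(0,1)$ and the memory pairs in~\eqref{eq:ywypoint} and~\eqref{eq:full}. All four have load $\sR_{\rm c}$, which proves~(a).

\emph{Part (b).} Take schemes whose loads $\sR$ tend to $\sR_{\rm c}$. Up to vanishing terms, all inequalities in~\eqref{eq:cut1} and~\eqref{eq:cut2} are equalities, and the last term of~\eqref{eq:cut1} is zero. In particular, the caches in $Y_\Uc$ are full and independent, and the files are independent given $Y_\Uc$. Let $H_i$ denote entropy conditioned on all files other than $F_i$. For $\Ic\subseteq\Uc$ we obtain
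\begin{equation}\label{eq:tight}
H_i(F_i|Y_\Uc)=\sr\sR,\qquad \frac1\sN\sum_iH_i\big(F_i|(Z_h)_{h\in\Ic}\big)\le1-|\Ic|\mu .
\end{equation}
The second relation holds because the sum is at most $H(F_1,\ldots,F_\sN|(Z_h)_{h\in\Ic})$.

Fix $i$. For each $\Uc$, choose a demand in which only $\Uc$ requests $F_i$, and let $W_{h,\Uc}$ be the resulting message to relay $h\in\Uc$. Then
\begin{gather}
H_i(W_{h,\Uc}|Y_{\Uc'})=0\quad\text{if }h\in\Uc'\text{ and }\Uc'\ne\Uc,\label{eq:P1}\\
H_i\big(W_{h,\Uc}|Y_\Uc,(W_{h',\Uc})_{h'\in\Uc\setminus\{h\}}\big)\ge\sR.\label{eq:P2}
\end{gather}
Indeed,~\eqref{eq:P1} follows from~\eqref{eq:cut1} for user $\Uc'$. For~\eqref{eq:P2}, the $\sr$ messages to $\Uc$ must supply entropy $\sr\sR$ by~\eqref{eq:tight}, and each has size at most $\sR$.

List the $\sum_{j=1}^{\sr}\sK_j=\sD$ variables $W_{j,\Uc}$ with $j\in[\sr]$ and $[j]\subseteq\Uc$, in nondecreasing order of $j$. By~\eqref{eq:P1}, $Y_\Uc$ determines every variable of another user listed before $W_{j,\Uc}$. It also contains $Z_1$. By~\eqref{eq:P2}, each variable thus has entropy at least $\sR$ given $Z_1$ and its predecessors. Hence $H_i(F_i|Z_1)\ge\sD\sR$, and~\eqref{eq:tight} gives $1-\mu\ge\sD\sR$. Substituting $1=\sr\sR+\sr\mu+\nu$ proves~(b).

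\emph{Part (c).} Sufficiency is~(a), since $\sD=\sH$ and $\sE=1$. For necessity, keep the notation above. Let $L_h:=(Z_h,(W_{h,\Uc})_{\Uc\ni h})$ and $\rho_h:=H_i(F_i|L_h)$. By~\eqref{eq:P1} and~\eqref{eq:P2},
\[
\rho_h\le H_i(F_i|Z_h)-(\sH-1)\sR .
\]
For $\Uc\ni h$, the variable $Y_\Uc$ determines all of $L_h$ except $W_{h,\Uc}$. So $H_i(F_i|L_h,Y_\Uc)\ge\sR$, that is, $H_i(Y_\Uc|L_h)\le\rho_h-\sR$. For $h\ge3$, decoding at user $\{1,h\}$ now gives
\[
H_i(W_{1,\{1,h\}}|L_h,Y_{\{1,h\}},Y_{\{2,h\}})\ge H_i(F_i|L_h,Y_{\{1,h\}},Y_{\{2,h\}})\ge2\sR-\rho_h .
\]
This conditioning determines $Z_1$, $Z_2$ and all $W_{1,\{1,h'\}}$ with $h'\ne h$. Moreover, $Y_{\{1,2\}}$ determines all $W_{1,\{1,h\}}$ with $h\ge3$. The chain rule yields
\[
H_i(F_i|Z_1,Z_2)\ge\sum_{h=3}^{\sH}(2\sR-\rho_h)+H_i(F_i|Y_{\{1,2\}}).
\]
Averaging over $i$ and using~\eqref{eq:tight}, we get $1-2\mu\ge(\sH-2)\big((\sH+1)\sR-1+\mu\big)+2\sR$. With $1=2\sR+2\mu+\nu$, this is $(\sH-2)\mu+(\sH-1)\nu\ge(\sH-1)(\sH-2)\sR$.
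\end{proof}

Finally, we compare our load with $\Rold$, which is at most the load of~\cite{zy} by~\cite[Thm.~1]{wtpj}.

\begin{thm}\label{thm:compare}
For all parameters, $\Rnew\le\Rold$. Moreover:
\begin{enumerate}
\item[(a)] If $\sH\ge\sr+2$, $\nu=0$ and $\mu<1/\sr$, then
$\displaystyle\frac{\Rold}{\Rnew}\ge\frac12\binom{\lfloor\sH\mu\rfloor+\sr-1}{\sr-1}$.
\item[(b)] If $\sN\ge\sK$, $\sH>\sr(\sr+1)$ and $\sH\mu+\sK\nu\le1$, then
$\displaystyle\Rold-\Rnew\ge\frac{\sK(\sr-1)}{\sH}\Big(\frac\sH\sr-\sr-1\Big)\mu$.
\end{enumerate}
\end{thm}

\begin{proof}
The first claim holds because group~4 contains the WTPJ points.

\emph{Part (a).} We show that the WTPJ points with $g\ge3$ have $\nu>0$. This is clear in their first group. In their second group, $y:=y_g$ satisfies $2\le y\le\sr-1$ and $\sK_{y+1}\le g-2<\sK_y$. Take $g-2$ users containing $[y]$. Since $\sK_i$ decreases strictly, they have $y$ or $y+1$ common relays. Add a user that contains relay $1$ and misses one, respectively two, of the other common relays. Such a user exists because $\sH-\sr\ge2$. The resulting set $\Wc$ has $1\le|\mathcal R_\Wc|<y$, so its users store a positive fraction of its symbol.

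Hence the WTPJ gain at $\nu=0$ is at most $2$. Let $t=\lfloor\sH\mu\rfloor$. The claim is trivial for $t=0$. Otherwise $1\le t<\sH/\sr\le\sH-\sr+1$, and memory sharing between~\eqref{eq:coded} and the zero-load point $(1/\sr,0)$ has gain $\binom{t+\sr-1}{\sr-1}$ at $\mu$.

\emph{Part (b).} Every WTPJ point satisfies $\sR\ge\frac\sK\sH(1-\sr^2\mu-\beta\nu)$. For $\mu=0$ this is Theorem~\ref{thm:outer}(c). The other points have $\mu\ge1/\sr^2$, by~\eqref{eq:oldmu} or because $\mu=1/\sr$, so the right side is not positive. The inequality is preserved by memory sharing. Subtract~\eqref{eq:plane} and use $\alpha-\sr^2=(\sr-1)(\sH/\sr-\sr-1)$.
\end{proof}

\section{Numerical Comparisons and Conclusions}
Table~\ref{tab} lists loads for $\nu=0$ and $\sN\ge\sK$. Its first three rows follow from Theorem~\ref{thm:exact} and its last three from Theorem~\ref{thm:gain}.

\begin{table}[h]
\centering
\caption{Server-to-relay loads with cacheless users.}\label{tab}
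\begin{tabular}{cccccl}
\toprule
$(\sH,\sr)$&$\mu$&\cite{zy}&\cite{wtpj}&Proposed&Proposed load is optimal among\\
\midrule
$(5,3)$&$1/5$&$4/5$&$2/5$&$4/15$&file-wise placements\\
$(10,2)$&$1/10$&$18/5$&$16/5$&$9/5$&file-wise placements\\
$(10,3)$&$1/10$&$42/5$&$119/20$&$14/5$&file-wise placements\\
$(5,3)$&$11/39$&$4/13$&$2/13$&$2/39$&all placements\\
$(10,2)$&$9/20$&$9/20$&$9/40$&$1/20$&all placements\\
$(10,3)$&$17/53$&$24/53$&$12/53$&$2/159$&all placements\\
\bottomrule
\end{tabular}
\end{table}

Example~2 of~\cite{wtpj} has $(\sH,\sr)=(5,3)$, $(\mu,\nu)=(5/24,1/24)$ and load $2/9=128/576$. We mix our points $(1/5,0,4/15)$ and $(11/39,0,2/39)$ with the WTPJ point $(0,1/4,1/2)$ in the proportions $125:195:64$. This gives load $113/576$ at the same memories.

In summary, we lowered the server-to-relay load of~\cite{wtpj} and found the optimum in three regimes: small caches under file-wise placement, relay-only caches under uncoded placement (both for $\sN\ge\sK$), and large caches under any placement. We have not determined the exact load at intermediate memories with coded placement, or the exact region of gain $\sK_1$ for $\sr\ge3$ and $\mu>0$.

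\end{document}
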